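# An Exact Structural Criterion for Stable Oscillations in Linear-Threshold Brain Networks with Conduction Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In firing-rate networks with more than two nodes, oscillations are usually inferred from the lack of stable equilibria. We characterize the oscillations themselves, for bounded linear-threshold networks of any size and architecture in which every connection, self-connections included, has its own delay. A weight matrix supports an attractor without equilibria, for some constant input and some delays, if and only if one of its strongly connected components contains a negative cycle and has absolute weights of spectral radius greater than one. When this criterion holds, long delays need no tuning. For an explicit input, and delays drawn independently and uniformly from $[0,L]$, the network has a locally exponentially stable limit cycle with probability tending to one as $L\to\infty$. Unless the component is a single cycle, at least $L^{1-o(1)}$ such limit cycles coexist. Lack of stable equilibria on a set of inputs of positive measure implies the criterion, and the converse fails.

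## 1 Introduction

Which neural circuits can sustain a rhythm? For one excitatory and one inhibitory population without delays, the question can be settled in the phase plane. Larger circuits have many overlapping feedback loops of both signs, and signals travel along them with unequal delays. In this setting it is hard even to show that a stable periodic solution exists. We determine exactly which weight matrices allow one for some input and delays, and show that typical long delays then produce it.

*Literature Review:* Nozari, Planas and Cortés [1] asked which network structures give rise to oscillations under linear-threshold dynamics. They characterized limit cycles in excitatory-inhibitory (E-I) pairs. For several larger architectures they studied lack of stable equilibria (LoSE), a proxy that they supported numerically, and they left conduction delays for future work. Zang et al. [2] obtained instability conditions for networks consisting of one cycle. A stable limit cycle can, however, coexist with a unique stable equilibrium [3].

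The need for negative feedback goes back to Thomas [4] and is explained by monotone systems theory [5, 6]. The role of absolute weights in delay-independent stability is also classical [7]. Our necessary condition combines these two ideas, and the new content of the paper is its converse. In delayed neural networks, frustration (the presence of negative cycles) was linked to oscillations by Marcus and Westervelt [8]. Bélair, Campbell and van den Driessche [9] related it to delay-induced instability of an equilibrium and analyzed the resulting Hopf bifurcation for three nodes.

For a scalar equation with one long negative delayed feedback, square waves and their transition layers were studied in [10], and stability of slow oscillations in [11]. Periodic solutions are known to reappear and coexist as a delay grows [12]. Rational relations between delays select square waves in coupled optoelectronic systems [13], and the greatest common divisor of loop lengths governs clustering in neural circuits [14]. We draw on these ideas and on the node-wise time shifts of [15]. To our knowledge, no earlier result gives stable periodic solutions for arbitrary weighted networks under a condition that is also necessary.

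*Statement of Contributions:* Call a strongly connected component *rhythmogenic* if it contains a negative cycle and its matrix of absolute weights has spectral radius greater than one. We make three contributions.

First, a network has an oscillatory attractor for some input and delays if and only if it has a rhythmogenic component (Theorem 4.2). No genericity or weak-coupling assumption is made. The negative cycle may be arbitrarily weak, with all the amplification coming from positive loops.

Second, at an explicit input, a rhythmogenic component has an exponentially stable limit cycle for all but a vanishing fraction of the delays in $[0,L]$, as $L\to\infty$. If it is not a single cycle, it has at least $L^{1-o(1)}$ of them (Theorem 4.1). For almost all maximal firing rates, this holds on a neighborhood of that input which does not depend on $L$.

Third, LoSE on a set of inputs of positive measure is strictly stronger than the criterion (Appendix A).

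The stability that we prove is local. Our existence results use long delays, on self-connections too when these are present, and do not apply to the delay-free model.

## 2 Problem Formulation

We write $[z]_a^b=\min\{\max\{z,a\},b\}$ and $\sigma(z)=[z]_{-1}^1$. For a matrix $W$, $|W|$ is its entrywise absolute value, $\rho(W)$ its spectral radius, and $W_{IJ}$ a submatrix. Vector inequalities are entrywise, $*$ is convolution, and $C$ is a constant that may change from line to line.

Consider $N$ populations with firing rates governed by
$$
\tau_i\dot x_i(t)=-x_i(t)+\Big[\sum_{j}w_{ij}\,x_j(t-h_{ij})+u_i\Big]_0^{m_i}. \tag{1}
$$
The weights $W=(w_{ij})$, time constants $\tau_i>0$ and maximal rates $m_i>0$ are fixed. The input $u$ is constant and the delays satisfy $h_{ij}\ge0$. For $h=0$ this is the model of [1]. The state $x_t$ is the history of $x$ on $[t-\max h_{ij},t]$, with the supremum norm. Histories take values in the invariant box $[0,m]$.

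The graph of $W$ has an edge $e=(j\to i)$ whenever $w_{ij}\neq0$, and $E$ is its edge set. For a vector $h$ indexed by edges and a walk $p$, $h(p)$ is the sum of $h_e$ along $p$. Cycles are directed and simple, and include self-loops. A cycle is *negative* if the product of its weights is negative. Under Dale's law, which we allow but do not require, this means that it visits an odd number of inhibitory nodes. A *component* is a strongly connected component.

**Definition 2.1** ***(Oscillation).*** An *attractor* is a nonempty compact set of histories that is mapped onto itself by the dynamics and uniformly attracts a neighborhood of itself. It is *oscillatory* if it contains no equilibrium. A nonconstant periodic solution $x^*$ is an *exponentially stable limit cycle* if there are $C,\alpha>0$ such that every solution starting at a sufficiently small distance $\varepsilon$ from its orbit satisfies $|x(t)-x^*(t+s)|\le C\varepsilon e^{-\alpha t}$ for some $s$ and all $t\ge0$. □

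Oscillatory attractors may be periodic, quasi-periodic or chaotic. Every exponentially stable limit cycle is one.

**Problem 1.** For the dynamics (1):

(i) Which matrices $W$ have an oscillatory attractor for some $u$ and $h$?

(ii) Do they also have stable limit cycles, and must the delays be tuned to obtain them?

(iii) How does the answer compare with LoSE?

**Definition 2.2** ***(Rhythmogenic component).*** A component $\mathcal C$ is *rhythmogenic* if it contains a negative cycle and $\rho(|W_{\mathcal{CC}}|)>1$. □

We will use the *flip* $x_i\mapsto m_i-x_i$. It preserves the form of (1), with a different input, and reverses the signs of the edges between $i$ and the other nodes. In a component without negative cycles, all walks from a fixed root to a given node have the same sign. Flips therefore make all the weights within such a component nonnegative.

## 3 Oscillations in Networks with Prescribed Delays

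### 3.1 Necessary Conditions

The following obstruction holds for all inputs and delays. The second case of its proof adapts an argument of Hirsch [5].

**Theorem 3.1** ***(Oscillations require a rhythmogenic component).*** *If $W$ has no rhythmogenic component, then for all $u$ and $h$, every attractor of (1) contains an equilibrium.*

**Proof.** Let $\mathcal S$ be the set of solutions on $\mathbb R$ whose histories lie in the attractor. They are $\Lambda$-Lipschitz, with $\Lambda=\max_i m_i/\tau_i$. The set $\mathcal S$ is nonempty, shift invariant, and compact for locally uniform convergence.

Order the components so that edges between them point forward. Suppose some member of $\mathcal S$ is constant on all components preceding $\mathcal C$. Let $\mathcal S'$ be the compact, shift-invariant set of members with those same constant values. By induction, it suffices to find a member of $\mathcal S'$ that is constant on $\mathcal C$.

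*Case 1: $\rho(|W_{\mathcal{CC}}|)\le1$.* Choose $\psi>0$ with $|W_{\mathcal{CC}}|\psi\le\psi$. Let $\mu$ be the maximum of $|\dot x_i(0)|/\psi_i$ over $x\in\mathcal S'$ and $i\in\mathcal C$. The bracketed term $f_i(t)$ in (1) is then $\mu\psi_i$-Lipschitz, and
$$
\dot x_i(0)=\int_0^\infty\tau_i^{-1}e^{-r/\tau_i}\dot f_i(-r)\,dr .
$$
At a maximizer, $\dot f_i$ must equal a constant $\pm\mu\psi_i$ almost everywhere on $(-\infty,0)$. Since $f_i$ is bounded, $\mu=0$.

*Case 2: $\mathcal C$ has no negative cycle.* After flips, $W_{\mathcal{CC}}\ge0$. Choose $x\in\mathcal S'$ maximizing $\sum_{i\in\mathcal C}\int e^{-|t|}x_i(t)\,dt$. For a fixed small $\varepsilon>0$, let $x^n$ be the solution that starts at time $-n$ from the history $x_{-n}$, with each coordinate $i\in\mathcal C$ replaced by $\min\{x_i+\varepsilon,m_i\}$. The preceding components are unaffected.

Delay equations with nonnegative couplings preserve the order of histories [6, Ch. 5]. Hence
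$$
x^n_{\mathcal C}(t)\ge x_{\mathcal C}(t+s)\qquad(t\ge-n,\ |s|\le\varepsilon/\Lambda).
$$
By uniform attraction, a subsequence of $x^n$ converges to some $\hat x\in\mathcal S'$. Taking $s=0$ and using maximality gives $\hat x_{\mathcal C}=x_{\mathcal C}$. Thus $x_{\mathcal C}(t)\ge x_{\mathcal C}(t+s)$ for all $t$ and all small $s$ of either sign, so $x_{\mathcal C}$ is constant. ∎

### 3.2 Sufficient Conditions

We look for square waves of half-period $P$. Suppose excitatory delays are close to even multiples of $P$ and inhibitory delays are close to odd multiples. Then the signals reaching a node all switch together and push it in the same direction. Each switching time becomes a weighted average of earlier switching times, and this averaging removes timing errors.

#### 3.2.1 Reduction to the Saturating Nodes

Let $\mathcal C$ be rhythmogenic and define
$$
u^*_{\mathcal C}=\tfrac12(I-W_{\mathcal{CC}})m_{\mathcal C},\qquad u_i^*=-1-\sum_j|w_{ij}|m_j\quad(i\notin\mathcal C). \tag{2}
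$$
For $u$ near $u^*$, the nodes outside $\mathcal C$ are strictly inactive and obey $\tau_i\dot x_i=-x_i$. We set them to zero. They also vanish in every solution of the variational equation that grows at most linearly as $t\to-\infty$, and only such solutions enter the spectral analysis below. We may therefore assume $\mathcal C=\{1,\dots,N\}$.

Iterating the monotone map $y\mapsto\min\{|W|y,m/2\}$ from a small positive Perron vector gives a fixed point $\bar y>0$. Put $y_i=(x_i-m_i/2)/\bar y_i$, and write $w_{ij}$ again for $w_{ij}\bar y_j/\bar y_i$. Then
$$
\tau_i\dot y_i=-y_i+[v_i]_{-\mu_i}^{\mu_i},\qquad v_i(t)=\sum_jw_{ij}y_j(t-h_{ij})+b_i, \tag{3}
$$
where $\mu_i=m_i/(2\bar y_i)$ and $b_i=(u_i-u_i^*)/\bar y_i$. Let $a_i=\sum_j|w_{ij}|$, so that $\min\{a_i,\mu_i\}=1$, and set
$$
S=\{i:a_i>1\},\qquad R=\{i:a_i=1\}.
$$
The set $S$ is nonempty because $\rho(|W|)>1$, and $\mu_i=1$ on $S$. Strong connectivity gives $\rho(|W_{RR}|)<1$.

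Call $m$ *regular* if $\mu_i>1$ for all $i\in R$. In the original weights, $2\bar y_R=(I-|W_{RR}|)^{-1}|W_{RS}|m_S$. Hence every $m$ outside a finite union of hyperplanes is regular. *If $m$ is not regular, we take $b=0$ throughout.*

The nodes in $R$ will act as linear filters. A *link* is a walk $p=(i_0\to\dots\to i_\ell)$ of length $\ell_p=\ell\ge1$, with both ends in $S$ and all other nodes in $R$. Let $w_p$ be the product of its weights, and define
$$
g_i(t)=\tau_i^{-1}e^{-t/\tau_i}\mathbf 1_{t>0},\qquad K_p=|w_p|\,g_{i_0}*\dots*g_{i_{\ell-1}} .
$$
Each $K_p$ vanishes on $(-\infty,0)$ and is positive and continuous on $(0,\infty)$. The sum of $|w_p|$ over links of length $\ell$ decays geometrically in $\ell$. So, for a small $\gamma>0$,
$$
K_p(t)\le C_pe^{-\gamma(t+\ell_p)},\qquad \mathrm{TV}(K_p)\le C_p,\qquad \sum_p\ell_p^2C_p<\infty, \tag{4}
$$
where TV is total variation and $C_p=2|w_p|\tau_{\min}^{-1}\big(e^\gamma/(1-\gamma\tau_{\max})\big)^{\ell_p}$. In particular, $K_p*f$ is $C_p\|f\|_\infty$-Lipschitz.

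Below, $\sum_{p\to i}$ runs over the links ending at $i$, and $j$ denotes the first node of $p$. Eliminating $R$ from (3) gives
$$
v_i(t)=\tilde b_i+\sum_{p\to i}\operatorname{sgn}(w_p)\,\big(K_p*\sigma(v_j)\big)(t-h(p)),\qquad i\in S, \tag{5}
$$
with $\tilde b=b_S+W_{SR}(I-W_{RR})^{-1}b_R$.

Conversely, take a periodic solution of (5) in which no $\sigma(v_j)$ is constant. Set $y_j=g_j*\sigma(v_j)$ on $S$, so that $Y=\max_{j\in S}\|y_j\|_\infty<1$. Solve the unclipped equations on $R$ by their Neumann series. Since $a_i=1$ on $R$,
$$
\|v_i\|_\infty\le Y+C|b|<\mu_i\qquad(i\in R)
$$
for small $b$. We thus obtain a periodic solution of (3) on which the nodes of $R$ stay strictly within their linear range.

#### 3.2.2 Switching Fronts

For $i,j\in S$, let $K_{ij}$ be the sum of $K_p$ over the links from $j$ to $i$. The matrix
$$
B=\int K=|W_{SS}|+|W_{SR}|(I-|W_{RR}|)^{-1}|W_{RS}|
$$
is irreducible and has row sums $a_i>1$. The next result gives the shape of one switch. Each node receives its own lag $c_i$, which lets all nodes switch together even when the network has stable mixed states. Step 3 uses the familiar idea that a bistable front cannot split at an unstable state [16].

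**Proposition 3.2** ***(Existence of a switching front).*** *There are $c_i>0$ and nondecreasing $C^1$ functions $V_i$, $i\in S$, with $V_i(0)=0$, $V_i(\pm\infty)=\pm a_i$, and*
$$
V_i(t)=\sum_j\big(K_{ij}*\sigma(V_j)\big)(t+c_i). \tag{6}
$$
*Moreover, $V_i'>0$ wherever $V_i>-a_i$.*

**Proof.** *Step 1: A truncated problem.* Let $\mathcal F_M$ consist of the nondecreasing functions $s:\mathbb R\to[-1,1]^S$ that equal $-\mathbf 1$ for $t<-M$ and $\mathbf 1$ for $t>M$, and satisfy $ts(t)\ge0$. This set is convex and compact in $L^1([-M,M])$.

For $s\in\mathcal F_M$, the function $(K*s)_i$ is Lipschitz, uniformly in $s$ and $M$. It rises from $-a_i$ to $a_i$, strictly once it exceeds $-a_i$, and it is negative at $0$. It therefore has a unique zero $c_i>0$, which depends continuously on $s$. Schauder's theorem gives $s\in\mathcal F_M$ with
$$
s_i(t)=\sigma\big((K*s)_i(t+c_i)\big),\qquad |t|\le M. \tag{7}
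$$

*Step 2: The lags are bounded as $M\to\infty$.* Put $\underline s=\min_js_j$, $\bar c=\max_ic_i$ and $\Theta(t)=\max_i\sum_j\int_t^\infty K_{ij}$. Choose $a>1$ and $r_0$ with $\sum_j\int_0^{r_0}K_{ij}\ge a$ for all $i$. For $t\ge0$,
$$
(K*s)_i(t+r_0)\ge a\underline s(t)-\Theta(t),\qquad \underline s(t+r_0)\ge\min\{1,\,a\underline s(t)-\Theta(t)\}. \tag{8}
$$
Let $\kappa\in(0,1]$ be a lower bound for the nonzero integrals $\int_0^1K_{ij}$. If $K_{ij}\ne0$ and $t\ge1$, then $s_i(t)\ge\kappa s_j(t+c_i-1)-\Theta(t)$. Starting from any node, apply this at most $N$ times, the last time at a node with lag $\bar c$. This gives
$$
\underline s(t)\ge\kappa^N\underline s(t+\bar c-N)-N\Theta(t-N),\qquad t\ge N. \tag{9}
$$

Suppose $\bar c\to\infty$ along a sequence, and let $t_1=\inf\{t:\underline s(t)\ge\kappa^N/2\}$. The first inequality in (8) gives $\underline s(\bar c-r_0)\le\Theta(\bar c-r_0)\to0$, so $t_1\to\infty$. The second then gives $\underline s(t_1+T)=1$ for some $T$ independent of $M$. Now (9) yields $\underline s(t_1-1)\ge\kappa^N-o(1)$, a contradiction. Passing to a subsequence, the lags converge to a vector $c\ge0$.

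*Step 3: The front does not split.* Define
$$
t^-=\sup\{t:\max_js_j(t)\le-\tfrac12\},\qquad t^+=\inf\{t:\min_js_j(t)\ge\tfrac12\}.
$$
Suppose $t^+-t^-\to\infty$. By Helly's theorem, the translates $s(\cdot+t^\pm)$ have pointwise limits $y^\pm$ along a subsequence. The function $y^-$ satisfies the equation in (7) for $t>0$, and $y^-\le-\frac12$ for $t<0$. The function $y^+$ satisfies it for $t<0$, and $y^+\ge\frac12$ for $t>0$.

The vectors $y^-(+\infty)$ and $y^+(-\infty)$ solve $y=\sigma(By)$, are nonnegative or nonpositive, and differ from $\pm\mathbf 1$. Both are therefore zero. Indeed, a nonzero nonnegative solution is positive by irreducibility, and its least entry $y_0$ satisfies $y_0\ge\min\{1,ay_0\}$, which forces $y_0=1$.

Let $\pi,\psi>0$ be left and right Perron vectors of $B$, and let $\rho=\rho(B)>1$. Choose $\lambda\in\mathbb R^S$ and $\vartheta\in\mathbb R$ with
$$
\sum_i\pi_i\int K_{ij}(r)\,(r-c_i-\lambda_i+\lambda_j)\,dr=\vartheta\pi_j\qquad(j\in S). \tag{10}
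$$
This is possible because the matrix $\hat B_{ji}=\pi_iB_{ij}/(\rho\pi_j)$ is irreducible and stochastic, so the range of $I-\hat B$ is complementary to the constants. For $y=y^\pm$, set
$$
Z(t)=\sum_j\pi_jy_j(t+\lambda_j),\qquad G(t)=\sum_{i,j}\pi_i\int K_{ij}(r)\int_{t+\lambda_i+c_i-r}^{t+\lambda_j}y_j(t')\,dt'\,dr .
$$
A nondecreasing function satisfies $\int_{t_0}^{t_1}y_j\le(t_1-t_0)y_j(t_1)$ for either order of the endpoints. Hence $G\le\vartheta Z$. Near the end of the line where $y\to0$, equation (7) is linear, so $G'=(\rho-1)Z$ there, and $G\to0$.

For $y^-$ and large $t$, positivity of the kernels gives $Z<0$. Thus $G(t)=-(\rho-1)\int_t^\infty Z>0$, and $\vartheta<0$. Multiplying (10) by $\psi_j$ and summing cancels the terms in $\lambda$, and shows that $\vartheta<0$ requires $c\ne0$.

For $y^+$, let $t_j=\inf\{t:y_j^+(t)>0\}\le0$. If $K_{ij}\ne0$, then (7) gives $t_i\le t_j-c_i$. A closed walk through all of $S$ shows that every $t_i=-\infty$. Thus $Z>0$, and $G(t)=(\rho-1)\int_{-\infty}^tZ>0$ for very negative $t$. This gives $\vartheta>0$, a contradiction.

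*Step 4: The limit.* Along a subsequence, $t^-$ and $t^+$ are therefore bounded and $s$ converges locally uniformly. The limit solves (7) on $\mathbb R$, with $s(0)=0$ and $s(\pm\infty)=\pm\mathbf 1$. Set $V_i=(K*s)_i(\cdot+c_i)$. Since $(K*s)_i(0)<0=V_i(0)$, we have $c_i>0$. The remaining claims follow from $V_i'=(K*s')_i(\cdot+c_i)$. ∎

From now on, $s_i=\sigma(V_i)$. Fix compact intervals $J_i$ on which $V_i'>0$ and whose interiors contain $\{|V_i|\le1\}$. Let $\alpha_i<0$ be the point where $V_i=-1$.

Call $k\in\mathbb Z_{\ge0}^E$ *sign-compatible* if $(-1)^{k_e}=\operatorname{sgn}w_e$ for all $e$, and write $|k|=\sum_ek_e$. On the space
$$
X=\{(i,n,t):i\in S,\ n\in\mathbb Z/2,\ t\in J_i\},
$$
where $n$ distinguishes rising from falling switches, define
$$
(Q\phi)_i^n(t)=\sum_{p\to i}\int_{J_j}q_p(t,r)\,\phi_j^{\,n-k(p)}(r)\,dr,\qquad q_p(t,r)=\frac{K_p(t+c_i-r)\,s_j'(r)}{V_i'(t)} .
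$$
This operator is the same for all sign-compatible $k$. By (4) and (6), it is positive and compact on $C^0(X)$, and $Q\mathbf 1=\mathbf 1$.

Given $\Delta>0$, a *move* is a transition $(i,n,t)\mapsto(j,n-k(p),r)$, where $p$ is a link from $j$ to $i$ of length at most $3N$ and
$$
\alpha_j+2\Delta\le r\le\min\{0,\,t+c_i-\Delta\}.
$$
On $[r-\Delta,r]$, the function $q_p(t,\cdot)$ then has a positive lower bound that is uniform over all moves.

**Proposition 3.3** ***(Averaging of switching times).*** *For small $\Delta$:*

*(i) $(i,n,0)\mapsto(j,n-k(p),0)$ is a move for every link of length at most $3N$. Every point of $X$ reaches every point $(j,n,0)$ in a bounded number of moves.*

*(ii) The eigenvalue $1$ of $Q$ is algebraically simple. The range of $I-Q$ is the kernel of a probability measure $\nu$ whose support contains all the points $(j,n,0)$.*

**Proof.** (i) Since $V_i'(\min J_i)>0$, each $i$ has some $j$ with $K_{ij}\neq0$ and $\alpha_j<\min J_i+c_i$. Take $\Delta$ so small that these inequalities hold with margin $3\Delta$, and that $2\Delta\le\min\{c_i,-\alpha_i\}$ for all $i$. The first claim follows.

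From $(i,n,t)$ we can move to $r=\min\{0,t+c_i-\Delta\}\ge\min\{0,t+\Delta\}$. So we reach time $0$ in boundedly many moves, and then any node by strong connectivity. A closed walk that touches the negative cycle changes sign when that cycle is inserted into it. Hence both values of $n$ can be reached.

(ii) Let $\nu$ be an invariant probability measure of $Q$. Its support is closed under moves. So are the sets on which a real fixed function of $Q$ attains its maximum and its minimum. By (i), all three sets contain every $(j,n,0)$, so fixed functions are constant. By the Fredholm alternative, the range of $I-Q$ is $\ker\nu$, which does not contain $\mathbf 1$. ∎

#### 3.2.3 Stable Limit Cycles

For an edge $e$ ending at $i$, put $c_e=c_i$ if $i\in S$ and $c_e=0$ if $i\in R$. The next result allows $|k|$ to be exponentially large in the period. This is what will make tuning unnecessary in Section 4.

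**Theorem 3.4** ***(Resonant delays give stable limit cycles).*** *There is $\delta>0$ with the following property. Let $k$ be sign-compatible, and suppose that the numbers $k(\Gamma)$, over all cycles $\Gamma$, have greatest common divisor $1$. Suppose that $|b|\le\delta$, with $b=0$ if $m$ is not regular. Let $h\ge0$, $P_0$ and $\theta\in\mathbb R^N$ satisfy*
$$
P_0\ge\delta^{-1}\log(2+|k|),\qquad |h_e+c_e-\theta_i+\theta_j-k_eP_0|\le\delta\quad\text{for all } e=(j\to i). \tag{11}
$$
*Then (3) has an exponentially stable limit cycle of minimal period $2P$, where $|P-P_0|\le1/|k|$. On it, each $y_i$ has peak-to-peak amplitude at least $1$.*

**Proof.** It suffices to take any sequence of data satisfying the hypotheses with $\delta\to0$, and to prove the conclusion along a subsequence. In Steps 1–4, limits refer to this sequence and constants are uniform along it. We may assume $k/|k|\to d$. Call a quantity *negligible* if it tends to zero after multiplication by any fixed power of $|k|$. By (11), $e^{-\gamma P_0}$ is negligible.

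Replacing $y_i(t)$ by $y_i(t+\theta_i)$ changes $h_e$ to $\tilde h_e=h_e-\theta_i+\theta_j$. We apply this shift to solutions defined on all of $\mathbb R$. Some $\tilde h_e$ may be negative, but
$$
\tilde h(p)\ge-C\quad\text{for every walk } p. \tag{12}
$$
Indeed, cycles have $\tilde h(\Gamma)=h(\Gamma)\ge0$, and erasing them leaves at most $N$ edges, each with $\tilde h_e\ge-c_e-1$.

*Step 1: Existence.* For small $(\phi,\zeta)\in\ker\nu\times\mathbb R$, set
$$
P=P_0-\zeta/|k|,\qquad U_i^n=V_i+V_i'\phi_i^n\quad\text{on } J_i .
$$
Let $s_i^n=\sigma(U_i^n)$ on $J_i$, extended by $-1$ to the left and $1$ to the right. Define continuous $2P$-periodic square waves by
$$
\hat s_i(nP+t)=(-1)^ns_i^n(t),\qquad n\in\mathbb Z,\ |t|\le P/2 .
$$
Let $v_i$ be the right side of (5), with $\hat s_j$ in place of $\sigma(v_j)$ and $\tilde h$ in place of $h$.

Write $\tilde h_e=k_eP-c_e+\epsilon_e$. Then $\epsilon_e=\zeta d_e+o(1)$, and we may assume $|\epsilon_e|\le1$. For a link ending at $i$, we have $\tilde h(p)=k(p)P-c_i+\epsilon(p)$ and $\operatorname{sgn}w_p=(-1)^{k(p)}$. The signs cancel, and
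$$
(-1)^nv_i(nP+t)=\sum_{p\to i}\big(K_p*s_j^{\,n-k(p)}\big)\big(t+c_i-\zeta d(p)\big)+o(1), \tag{13}
$$
uniformly in $|t|\le P/2$ and $(\phi,\zeta)$. To bound the error, note that $(-1)^n\hat s_j(nP+r)=s_j^n(r)$ for $|r|\le P-C$. Other values of $r$ involve only $K_p(t')$ with $t'+\ell_p\ge P/2-C$, and contribute $O(e^{-\gamma P/2})$ by (4).

Let $F(\phi,\zeta)\in C^0(X)$ be the function $\big((-1)^nv_i(nP+t)-V_i(t)\big)/V_i'(t)$. We must solve $\phi=F(\phi,\zeta)$. Since $V_j$ crosses $\pm1$ transversally, $s_j^n=s_j+s_j'\phi_j^n+O(\|\phi\|^2)$ in $L^1$. Hence (4), (6) and (13) give
$$
F(\phi,\zeta)=Q\phi-\zeta D+O\big((\|\phi\|+|\zeta|)^2\big)+o(1),\qquad D_i^n(t)=\sum_{p\to i}d(p)\int_{J_j} q_p(t,r)\,dr .
$$
Every edge lies on a link, so $D\ge0$ is positive at some point $(i,n,0)$. By Proposition 3.3, $\nu(D)>0$, and $\mathcal L(\phi,\zeta)=(I-Q)\phi+\zeta D$ is an isomorphism from $\ker\nu\times\mathbb R$ onto $C^0(X)$.

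The map $(\phi,\zeta)\mapsto\mathcal L^{-1}\big(F(\phi,\zeta)-Q\phi+\zeta D\big)$ is continuous and compact. It eventually maps any sufficiently small fixed ball into itself. Schauder's theorem gives solutions of $\phi=F(\phi,\zeta)$ with $(\phi,\zeta)\to0$.

For these solutions, the left side of (13) equals $U_i^n$ on $J_i$ and equals $V_i+o(1)$ throughout $|t|\le P/2$. It is thus saturated outside $J_i$, and $\sigma(v_i)=\hat s_i$ everywhere. This solves (5) and gives a periodic solution $y$ of (3). Its minimal period is $2P$, since $\hat s_i$ rises from $-1$ to $1$ once in that time. The Neumann series for $y_i$ and dominated convergence give $y_i(nP+P/2)\to(-1)^n$, which proves the amplitude bound.

By (4) and (5), the $v_i$ are uniformly Lipschitz. So are the $\hat s_i$, and hence so are the $v_i'$. It follows that $U_i^n\to V_i$ in $C^1(J_i)$. In particular, $(U_i^n)'$ has a positive lower bound, and all threshold crossings are transversal.

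*Step 2: The equation for timing errors.* In the unshifted variables, the variational equation is
$$
\tau_i\dot\xi_i=-\xi_i+\chi_i\eta_i,\qquad\eta_i(t)=\sum_jw_{ij}\xi_j(t-h_{ij}), \tag{14}
$$
where $\chi_i$ is the indicator of $\{|v_i|<\mu_i\}$. Take a solution on $\mathbb R$ that grows at most linearly as $t\to-\infty$. Eliminating $R$ and shifting time gives
$$
\eta_i(t)=\sum_{p\to i}\operatorname{sgn}(w_p)\big(K_p*(\chi_j\eta_j)\big)(t-\tilde h(p)),\qquad i\in S.
$$
Define $f_i^n(t)=\eta_i(nP+t)/v_i'(nP+t)$ for $n\in\mathbb Z$ and $t\in J_i$. If $f=0$, then $\chi_j\eta_j=0$ on $S$, and so $\xi=0$. Splitting each convolution into switching intervals gives
$$
f_i^n(t)=\sum_{p\to i}\sum_{l\in\mathbb Z}(-1)^l\int_{J_j}q^n_{p,l}(t,r)\,f_j^{\,n-k(p)-l}(r)\,dr, \tag{15}
$$
where
$$
q^n_{p,l}(t,r)=\frac{K_p\big(t+c_i-r+lP-\epsilon(p)\big)\,\big(s_j^{\,n-k(p)-l}\big)'(r)}{(U_i^n)'(t)} .
$$
The argument of $K_p$ equals $t-r+(k(p)+l)P-\tilde h(p)$. By (12), the terms with $k(p)+l<0$ vanish. By (4) and $|\epsilon(p)|\le\ell_p$,
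$$
0\le q^n_{p,l}\le C\,C_p\,e^{-\gamma|l|P}. \tag{16}
$$
Thus the terms with $l\neq0$ have negligible total mass. For each $p$, $q^n_{p,0}(t,\cdot)\to q_p(t,\cdot)$ in $L^1$, uniformly in $t$.

For complex $|z|\ge1$, let $Q_z$ be the operator on $C^0(X)$ obtained by inserting the factor $z^{-k(p)-l}$ on the right of (15). Let $Q'$ be the operator obtained by inserting $k(p)+l$ instead. Dominated convergence gives
$$
\|Q_1-Q\|\to0,\qquad \|Q'\|\le C|k|,\qquad Q'\mathbf 1/|k|\to D .
$$
The solution $\xi=\dot y$ has $f=1$, so $Q_1\mathbf 1=\mathbf 1$. Since $1$ is a simple isolated eigenvalue of $Q$, there are functionals $\hat\nu\to\nu$ with $\hat\nu Q_1=\hat\nu$ and $\hat\nu(\mathbf 1)=1$. They satisfy
$$
\|\psi\|\le C\|(I-Q_1)\psi\|\quad(\psi\in\ker\hat\nu),\qquad \hat\nu(Q'\mathbf 1)/|k|\to\nu(D)>0. \tag{17}
$$

*Step 3: Floquet multipliers of modulus at least one are close to one.* Suppose $\xi\ne0$ solves (14) with $\xi(t+2P)=z^2\xi(t)$ and $|z|\ge1$. Then $f^n=z^n\phi^n$, where $\phi\in C^0(X)$ is nonzero and $\phi=Q_z\phi$. Normalize $\|\phi\|=1$. By (4) and (15), $\phi$ is uniformly Lipschitz in $t$. Expanding the square and using (16),
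$$
\sum_{p\to i}\int_{J_j}q^n_{p,0}(t,r)\,\big|z^{-k(p)}\phi_j^{\,n-k(p)}(r)-\phi_i^n(t)\big|^2dr\le1-|\phi_i^n(t)|^2+\text{negligible}.
$$

Suppose $1-|\phi_i^n(t)|$ is negligible, and consider a move from $(i,n,t)$ to $(j,n-k(p),r)$. Like $q_p$, the kernel $q^n_{p,0}(t,\cdot)$ has a uniform positive lower bound on $[r-\Delta,r]$. A uniformly Lipschitz function with negligible $L^2$ norm on this interval is uniformly negligible on it. Hence
$$
z^{-k(p)}\phi_j^{\,n-k(p)}(r)=\phi_i^n(t)+\text{negligible}, \tag{18}
$$
and $1-|\phi|$ is negligible at the new point too. Start at a maximum of $|\phi|$ and apply Proposition 3.3(i). We conclude that $1-|\phi|$ is negligible at every point $(i,n,0)$.

Apply (18) twice around a closed walk $\Omega$ that meets $S$ and has length at most $3N$. We return to the same point of $X$, so $z^{2k(\Omega)}-1$ is negligible. Given a cycle $\Gamma$, choose such a walk of length at most $2N$ that touches $\Gamma$, and compare it with the walk obtained by inserting $\Gamma$. This shows that $z^{2k(\Gamma)}-1$ is negligible.

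The number of cycles is fixed and $k(\Gamma)\le|k|$. Euclid's algorithm therefore writes $1$ as an integer combination of the $k(\Gamma)$, with coefficients bounded by a fixed power of $|k|$. So $z^2-1$ is negligible. Choosing the sign of $z$, we may assume that $\omega=z^{-1}-1$ is negligible.

*Step 4: Only the trivial multiplier remains.* Since $|1+\omega|\le1$, every integer $n\ge0$ satisfies $|(1+\omega)^n-1-n\omega|\le n^2|\omega|^2$. By (4) and (16),
$$
Q_z=Q_1+\omega Q'+O(|k|^2|\omega|^2).
$$
Write $\phi=\phi_0\mathbf 1+\psi$ with $\hat\nu(\psi)=0$. Then $(I-Q_1)\psi=(Q_z-Q_1)\phi$, so (17) gives $\psi=O(|k||\omega|)$ and $|\phi_0|\to1$. Applying $\hat\nu$ to the same identity gives
$$
0=\omega|k|\big(\phi_0\,\nu(D)+o(1)\big).
$$
Eventually, then, $\omega=0$ and $\psi=0$. That is, $z=1$ and $\xi$ is a multiple of $\dot y$.

If the multiplier $1$ were not algebraically simple, some solution would satisfy $\xi(t+2P)=\xi(t)+\dot y(t)$. Then $f^n=n/2+\phi^n$ with $\phi\in C^0(X)$, and (15) would give $(I-Q_1)\phi=-\frac12Q'\mathbf 1$. Applying $\hat\nu$ contradicts (17).

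*Step 5: Nonlinear stability.* Fix a late member of the sequence and return to the unshifted variables. Let $\Phi$ be the time-$2P$ map on continuous histories, and let $\mathcal M$ be that of (14). A power of $\mathcal M$ is compact [17, Ch. 8]. By Step 4, $\mathcal M^n$ converges in norm to a projection $e\mapsto\lambda(e)\dot y_0$, where $\dot y_0$ is the history of $\dot y$ at time $0$. Fix $n$ for which the two operators differ by at most $1/4$.

The difference of two solutions satisfies (14) with each $\chi_i$ replaced by a difference quotient in $[0,1]$. By transversality, this quotient differs from $\chi_i$ on a subset of $[0,2nP]$ whose measure tends to zero as both initial histories approach $y_0$. Gronwall's inequality then gives, as the phase $s$ and the perturbation $e$ tend to zero,
$$
\Phi^n(y_s+e)=y_s+\mathcal M^ne+o(\|e\|)=y_{s+\lambda(e)}+e',\qquad\|e'\|\le\tfrac12\|e\| .
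$$
This estimate can be iterated, because the phase corrections are geometrically summable and so stay small. It gives exponential convergence to a time shift of $y$. Lipschitz dependence on initial data over one period extends the conclusion to a neighborhood of the whole orbit. ∎

## 4 Oscillations in Networks with Typical Delays

For one value of $P_0$, condition (11) is restrictive. Long delays, however, offer many candidate periods, and typically many of them satisfy it.

**Theorem 4.1** ***(Typical long delays give stable limit cycles).*** *Let $\mathcal C$ be a rhythmogenic component, and let $\beta$ be its number of edges minus its number of nodes plus one. There are a set $\mathcal U$ containing the input $u^*$ of (2), and sets $\mathcal H_L\subseteq[0,L]^E$ whose relative volume tends to $1$ as $L\to\infty$, such that for all $u\in\mathcal U$ and $h\in\mathcal H_L$:*

*(i) the network (1) has an exponentially stable limit cycle;*

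*(ii) if $\mathcal C$ is not a single cycle, it has at least $L/(\log L)^{\beta+2}$ of them, with distinct minimal periods of order $\log L$.*

*On these limit cycles, the amplitude of every node of $\mathcal C$ has a positive lower bound independent of $L$. For $m$ outside a finite union of hyperplanes, $\mathcal U$ is a neighborhood of $u^*$.*

**Proof.** We restrict to $\mathcal C$ and verify the hypotheses of Theorem 3.4. The set $\mathcal U$ is given by its condition on $b$. Write $\hat h=h+c$.

Suppose first that $\mathcal C$ is a single cycle $\Gamma$. Flips, which are sign changes in (3), leave exactly one negative edge. Let $k$ be the indicator of that edge and let $P_0=\hat h(\Gamma)$. The numbers $\hat h_e-k_eP_0$ sum to zero around $\Gamma$, so they have the form $\theta_i-\theta_j$. Thus (11) holds whenever the total delay is large.

Now suppose $\beta\ge2$, and draw $h$ uniformly from $[0,L]^E$.

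*Step 1: Candidate periods.* Fix a negative cycle $\Gamma_0$, an edge $e_0$ of it, and another cycle $\Gamma_1$. Ignoring orientation, extend $\Gamma_0\setminus\{e_0\}$ to a spanning tree. Let $E'$ consist of the $\beta-1$ edges other than $e_0$ that lie outside the tree. Put
$$
H=\hat h(\Gamma_0),\qquad\lambda=2\delta^{-1}\log L .
$$
With probability tending to one,
$$
H\ge L/\sqrt{\log L},\qquad\min_eh_e\ge2(N+1)\lambda,\qquad\operatorname{dist}\big(\hat h(\Gamma_1),H\mathbb Z\big)>N\delta. \tag{19}
$$
For the last condition, fix all delays except one on $\Gamma_1\setminus\Gamma_0$. The conditional probability of failure is then $O(1/H+1/L)$.

For each prime $p\in[H/(2\lambda),H/\lambda]$, set $P_p=H/p\in[\lambda,2\lambda]$. On each tree edge, choose an integer $k_e$ of the required parity with $|\hat h_e-k_eP_p|\le P_p$. Choose $\theta$ so that
$$
\hat h_e-\theta_i+\theta_j=k_eP_p
$$
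on the tree. Define $k_{e_0}$ by $k(\Gamma_0)=p$. The same equality then holds on $e_0$. Its parity is correct because $p$ is odd and $\Gamma_0$ is negative.

Call $p$ *resonant* if, for every $e=(j\to i)\in E'$, the number $\hat h_e-\theta_i+\theta_j$ is within $\delta$ of $k_eP_p$ for an integer $k_e$ of the required parity.

*Step 2: Each resonant prime gives its own limit cycle.* Assume (19) and let $L$ be large. Since $|\theta_i-\theta_j|\le NP_p$, all $k_e$ are nonnegative and $|k|\le L$. Hence (11) holds with $P_0=P_p$.

If $p$ divided $k(\Gamma_1)$, then $\hat h(\Gamma_1)$ would be within $N\delta$ of $H\mathbb Z$, contrary to (19). So $k(\Gamma_0)$ and $k(\Gamma_1)$ are coprime. Theorem 3.4 gives a limit cycle whose half-period is within $1/|k|\le1/p$ of $P_p$. Distinct primes give distinct periods, since
$$
|P_p-P_{p'}|\ge H/(pp')\ge\lambda\max\{1/p,1/p'\}.
$$

*Step 3: Many primes are resonant.* Condition on the delays outside $E'$, with $H\ge L/\sqrt{\log L}$. Let $L'\le CL$ be the least multiple of $2H$ that is at least $L$. We may draw the remaining delays from $[0,L']$, since probabilities under the original distribution are at most $C^{\beta-1}$ times those under the new one.

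The variables $z_e=h_e/(2H)\bmod1$, $e\in E'$, are now independent and uniform on the circle. The condition on $e$ says that $pz_e\bmod 1$ lies in a specified arc of length $\delta/P_p$. For $n\ne0$, the $n$th Fourier coefficient of the indicator of an arc has modulus at most $1/(\pi|n|)$. For distinct primes $p,p'$, the covariance of the two conditions on $e$ is therefore at most
$$
\sum_{n\ne0}\frac1{\pi^2pp'n^2}=\frac1{3pp'}=o\Big(\frac{\delta^2}{P_pP_{p'}}\Big),
$$
uniformly in $p$ and $p'$. Multiplying over $e\in E'$, the number $Z$ of resonant primes satisfies
$$
\operatorname{Var}Z\le\mathbb EZ+o\big((\mathbb EZ)^2\big).
$$
By the prime number theorem,
$$
\mathbb EZ\ge\frac{H}{C\lambda\log L}\Big(\frac{\delta}{2\lambda}\Big)^{\beta-1}\ge\frac{L}{C(\log L)^{\beta+3/2}} .
$$
Chebyshev's inequality gives $Z\ge L/(\log L)^{\beta+2}$ with probability tending to one. ∎

We can now answer parts (i) and (ii) of Problem 1.

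**Theorem 4.2** ***(Structural characterization of oscillations).*** *For any $W$, any $m>0$ and any positive time constants, the following are equivalent:*

*(i) $W$ has a rhythmogenic component;*

*(ii) for some input and some delays, (1) has an oscillatory attractor;*

*(iii) for some input and some delays, (1) has an exponentially stable limit cycle;*

*(iv) for some input, the fraction of delays in $[0,L]^E$ for which (1) has an exponentially stable limit cycle tends to $1$ as $L\to\infty$.*

**Proof.** Theorem 4.1 gives (i)⇒(iv). The implications (iv)⇒(iii)⇒(ii) are immediate, and Theorem 3.1 gives (ii)⇒(i). ∎

For rational weights, condition (i) can be checked in polynomial time. A graph search detects negative cycles in a component, and $\rho(|W_{\mathcal{CC}}|)\le1$ holds exactly when the linear inequalities $|W_{\mathcal{CC}}|\psi\le\psi$, $\psi\ge\mathbf 1$ are feasible.

The condition is explicit for the architectures of [1]. An E-I pair with $W=\begin{bmatrix}a&-b\\c&-d\end{bmatrix}$, $a,d\ge0$ and $b,c>0$, is rhythmogenic exactly when $\max\{a,d\}\ge1$ or $bc>(1-a)(1-d)$. Any network containing such a pair then has a rhythmogenic component, whatever its other connections. A fully inhibitory network with $N\ge3$ is rhythmogenic whenever it is pairwise unstable, meaning that $w_{ij}w_{ji}>(1-w_{ii})(1-w_{jj})$ for all $i\ne j$. The additional "valid cycle" used in [1] to obtain LoSE without delays is not needed here.

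## 5 Conclusions and Future Work

We have shown that a bounded linear-threshold network can oscillate, for some input and delays, exactly when a negative cycle and absolute gain above one occur in the same component. Under this condition, the input (2) and typical long delays give stable limit cycles. Their number grows without bound with the delays unless the component is a single cycle. The stabilizing mechanism is the averaging of switching times along paths of different lengths.

Our proofs give no explicit bound on the required delays or on the basins of attraction. Such bounds would show whether the mechanism operates at physiological delays. It also remains to treat inputs far from (2), sigmoidal activation functions, and networks whose local connections are required to be instantaneous.

## Appendix A Comparison with Lack of Stable Equilibria

We answer part (iii) of Problem 1. At an equilibrium $x$, let $\Lambda=\{i:0<x_i<m_i\}$ be the set of nodes in their linear range. Call $u$ *generic* if, at every equilibrium, $(Wx+u)_i\notin\{0,m_i\}$ for all $i$ and $I-W_{\Lambda\Lambda}$ is invertible.

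All inputs outside finitely many hyperplanes are generic. To see this, fix which nodes are inactive, linear and saturated. The equilibrium equation becomes $(I-W_{\Lambda\Lambda})x_\Lambda=u_\Lambda+\text{const}$. If the matrix is singular, this confines $u$ to a hyperplane. Otherwise each $(Wx+u)_i$ is a nonconstant affine function of $u$.

**Proposition A.1** ***(LoSE is strictly stronger than the criterion).***

*(i) Suppose that for some delays, for instance $h=0$, the network has no stable equilibrium for a set of inputs of positive measure. Then $W$ has a rhythmogenic component.*

*(ii) For $N\ge3$ and $w>1$, the inhibitory network $W=-w(\mathbf 1\mathbf 1^T-I)$ is rhythmogenic. Yet for every generic input it has an equilibrium that is exponentially stable for all delays.*

**Proof.** For generic $u$, an equilibrium with $\rho(|W_{\Lambda\Lambda}|)\le1$ is exponentially stable for all delays. Indeed, the dynamics are affine near it, and a characteristic root $\lambda$ with $\operatorname{Re}\lambda\ge0$ would give $\xi\ne0$ with
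$$
(1+\tau_i\lambda)\xi_i=\sum_{j\in\Lambda}w_{ij}e^{-\lambda h_{ij}}\xi_j\qquad(i\in\Lambda).
$$
Genericity excludes $\lambda=0$. For $\lambda\ne0$ we have $|1+\tau_i\lambda|>1$, which would force $\rho(|W_{\Lambda\Lambda}|)>1$.

(i) Suppose there is no rhythmogenic component, and let $u$ be generic. Construct an equilibrium one component at a time, in the order used in Theorem 3.1. If $\rho(|W_{\mathcal{CC}}|)\le1$, take any fixed point given by Brouwer's theorem. Otherwise, flip so that $W_{\mathcal{CC}}\ge0$, and take the greatest fixed point of the resulting monotone map.

In the second case, the weights among the linear nodes of $\mathcal C$ have spectral radius at most one. If not, adding a small nonnegative Perron vector would give a point that the map moves upward, and hence a greater fixed point. Since $W$ is block triangular, $\rho(|W_{\Lambda\Lambda}|)\le1$. So almost every input has a stable equilibrium.

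(ii) Every cycle of length three is negative, and $\rho(|W|)=(N-1)w>1$. A minimizer of $\frac12x^T(I-W)x-u^Tx$ on $[0,m]$ is an equilibrium at which $I-W_{\Lambda\Lambda}$ is positive semidefinite. Every principal minor of $I-W$ of order two equals $1-w^2<0$. Hence $\Lambda$ has at most one element, and $W_{\Lambda\Lambda}=0$. ∎
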